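# Inertial forward–backward methods for convex vector optimization with oracle complexity additive in the image dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the vector minimization of the sum of a smooth and a lower semicontinuous cone-convex function, both mapping a Hilbert space into a space of finite dimension $d\ge2$. The ordering cone is any closed convex pointed cone with nonempty interior. An oracle call returns one value of the smooth function and the gradient of one of its normalized linear scalarizations. Suppose that these gradients are $L$-Lipschitz continuous and that all points dominating the starting point lie within distance $R$ of it. Given $L$ and $R$, an inertial forward–backward method finds an $\varepsilon$-weakly efficient point dominating the starting point with $O(\sqrt{LR^2/\varepsilon}+d\ln^4d)$ calls. The constant is universal, and no bound on the derivative is needed. Conversely, for each such cone, every deterministic method needs $\Omega(\sqrt{LR^2/\varepsilon}+d)$ calls when the Hilbert space is infinite-dimensional and $\varepsilon\le LR^2/162$. Only oracle calls are counted; auxiliary convex problems and integrals are assumed to be evaluated exactly.

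**Keywords:** vector optimization; inertial forward–backward algorithms; weakly efficient solutions; oracle complexity; log-concave measures

## 1. Introduction and preliminaries

This paper shows that the accelerated rate of smooth convex minimization can be attained in vector optimization with scalarized gradients, for every ordering cone in finite dimension, at an extra cost that does not depend on the accuracy. A scalarized gradient is what one reverse sweep of automatic differentiation provides. The whole derivative takes $d$ sweeps, where $d$ is the dimension of the image space.

Building on the vector proximal point method of [2], Boţ and Grad [1] proposed inertial forward–backward methods for general cones that use one scalarized gradient per iteration. Their iterates improve on the starting point because each backward step is restricted to the set $\Omega_n$ of points dominating the current iterate. This constraint contains the smooth function itself, so the subproblems need further access to that function. They asked whether the sets $\Omega_n$ can be avoided, and for convergence rates beyond the case of a constant scalarization.

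Behind both questions lies a more basic one: how many scalarized gradients are needed to reach an approximately weakly efficient point that dominates the starting point? With the notation and hypotheses given below, we prove that the deterministic worst-case number lies between constant multiples of
$$
\sqrt{LR^2/\varepsilon}+d\qquad\text{and}\qquad \sqrt{LR^2/\varepsilon}+d\ln^4d .
$$
The upper bound is Corollary 3.1. The lower bound is Theorem 4.1, for an infinite-dimensional domain and $\varepsilon\le LR^2/162$. Both hold for each individual cone, with constants independent of it.

The earlier bounds known to us are of two kinds. In the first kind the dimension multiplies the accelerated term. The accelerated methods for minimax problems [3, Section 2.3], multiobjective problems [4], fully composite problems [5] and function constrained problems [6] use the whole derivative at every iteration, which amounts to the order of $d\sqrt{LR^2/\varepsilon}$ scalarized gradients. Cutting plane methods in the dual variable [7,8] also multiply the two costs. In the second kind the accelerated rate is lost. Smoothing and mirror-prox methods [9,10] need few scalarized gradients per iteration, but their complexity contains a term proportional to $MR/\varepsilon$, where $M$ bounds the derivative. For affine objectives and the nonnegative orthant, Karmarkar, O'Carroll and Sidford [11,12] reduced this term to $(MR/\varepsilon)^{2/3}$ up to logarithms, matching a lower bound of Kornowski and Shamir [13]. To the best of our knowledge, no bound that is additive in a nearly linear function of $d$ was known for nonlinear objectives and general cones.

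Several ingredients of our method have earlier sources. We smooth the order by a log-Laplace transform, whose self-concordance is due to Bubeck and Eldan [14]. The inertial step is of Nesterov's type [3], with a damped correction related to [15]. A model of the derivative is improved along orthogonal directions, as in projected Broyden updates [16], and only when a test fails, as in [11]. Averaging with a stored point to pay for gradient errors is the negative momentum idea of [17]. What is new is how failed tests are paid for. Each failure is recorded as a convex penalty on the base of the dual cone, which lowers an energy at once. The penalties are later removed by averaging stored points along a binary recursion.

Let $X$ be a real Hilbert space and $Y$ a real normed space of finite dimension $d\ge2$. Let $C\subseteq Y$ be a closed convex pointed cone with dual cone $C^*$, and fix $e\in\operatorname{int}C$. We write $y\le_Cy'$ if $y'-y\in C$, and attach a greatest element to $Y$ to obtain $Y^\bullet=Y\cup\{\infty_C\}$. The set
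$$
Z=\{z\in C^*:\langle z,e\rangle=1\}
$$
is compact and convex, has dimension $d-1$ and spans $Y^*$. One has $y\le_Cy'$ if and only if $\langle z,y\rangle\le\langle z,y'\rangle$ for all $z\in Z$. Put $\langle z,\infty_C\rangle=+\infty$ and
$$
\sigma(y)=\max_{z\in Z}\langle z,y\rangle=\inf\{\lambda\in\mathbb R:y\le_C\lambda e\}.
$$
For a vector function $F$ we write $(zF)=\langle z,F(\cdot)\rangle$. Finally, $[t]_+=\max\{t,0\}$, and all constants hidden in $O(\cdot)$ are universal.

Consider the vector optimization problem
$$
(VP)\qquad \operatorname*{WMin}_{x\in X}\ H(x),\qquad H=F+G .
$$
Throughout, $F:X\to Y$ is Fréchet differentiable, $G:X\to Y^\bullet$ is proper, $L>0$, and for every $z\in Z$:

- $(zF)$ is convex and has an $L$-Lipschitz continuous gradient;
- $(zG)$ is convex and lower semicontinuous.

Up to the normalization of $L$, these are the convexity and regularity hypotheses of [1]. We fix $x_0\in\operatorname{dom}G$ and $R>0$, and put
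$$
U=\{x:\|x-x_0\|\le R\},\qquad \Omega_0=\{x:H(x)\le_CH(x_0)\},\qquad \varphi=\sigma\circ H,\qquad \varphi^*=\min_U\varphi .
$$
The minimum is attained because $\varphi$ is convex and lower semicontinuous and $U$ is weakly compact.

**Definition 1.1:** An *oracle call* at $(x,z)\in X\times Z$ returns $F(x)$ and $\nabla(zF)(x)$. A method knows $C,e,G,L,R,x_0$ and accesses $F$ only through oracle calls. Other computations are not counted.

Since $Z$ spans $Y^*$, the derivative $F'(x)$ can be obtained with $d$ calls.

**Definition 1.2:** A point $x\in\operatorname{dom}G$ is *$\varepsilon$-weakly efficient* if there is no $x'\in\operatorname{dom}G$ with $H(x)-\varepsilon e-H(x')\in\operatorname{int}C$. For $\varepsilon=0$ this is weak efficiency. An *$\varepsilon$-solution* to $(VP)$ is an $\varepsilon$-weakly efficient point that belongs to $\Omega_0$.

For $f=(zF)$ with $z\in Z$ and all $x,y\in X$, one has the standard inequalities (cf. [3, Theorem 2.1.5])
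$$
\frac1{2L}\|\nabla f(x)-\nabla f(y)\|^2\le f(x)-f(y)-\langle\nabla f(y),x-y\rangle\le\frac L2\|x-y\|^2. \tag{1}
$$
Applying the first one to the pairs $(x,\frac{x+y}2)$ and $(y,\frac{x+y}2)$ and adding gives
$$
f\Big(\frac{x+y}2\Big)\le\frac{f(x)+f(y)}2-\frac1{8L}\|\nabla f(x)-\nabla f(y)\|^2. \tag{2}
$$

Let $\mu$ be the uniform probability measure on $Z$. For a continuous convex function $q:Z\to[0,+\infty)$ and $s\in Y$, define
$$
\Phi_q(s)=\ln\int_Z\exp\big(\langle\zeta,s\rangle-q(\zeta)\big)\,d\mu(\zeta).
$$
Let $\nu_{q,s}$ be the probability measure whose $\mu$-density is proportional to the integrand. The function $\Phi_q$ is smooth, convex and nondecreasing with respect to $\le_C$, and it does not increase when $q$ increases. Moreover, $\Phi_q(0)\le0$ and $\Phi_q(s+\lambda e)=\Phi_q(s)+\lambda$. The gradient $\nabla\Phi_q(s)$ is the barycentre of $\nu_{q,s}$ and lies in $Z$. For $\nu=\nu_{q,s}$ and $a\in Y$, let $\|a\|_\nu$ be the standard deviation of $\langle\cdot,a\rangle$ under $\nu$. This is a seminorm on $Y$.

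The measure $\nu_{q,s}$ is log-concave, and so are its linear images [18]. We use two published facts about a real log-concave random variable with standard deviation $\varsigma>0$:

- its third central moment is at most $2\varsigma^3$ in absolute value [14, Lemma 2];
- its density is at most $1/\varsigma$ [19, Lemma 5.5].

**Lemma 1.1:** *Let $s,t,a\in Y$, $\nu=\nu_{q,s}$, $z=\nabla\Phi_q(s)$, $\tilde z=\nabla\Phi_q(s+t)$ and $r=\langle\tilde z-z,t\rangle\ge0$.*

*(a) If $\|a\|_\nu\le1/2$, then $\Phi_q(s+a)\le\Phi_q(s)+\langle z,a\rangle+\|a\|_\nu^2$ and $\langle\tilde z-z,a\rangle\le r+\|a\|_\nu^2$.*

*(b) $\|t\|_\nu^2\le r(r+2)$.*

*(c) If $a\in C$, then $\|a\|_\nu\le\langle z,a\rangle$.*

*(d) $\nu\{\zeta:|\langle\zeta,a\rangle|\ge\|a\|_\nu/4\}\ge1/2$.*

*(e) If $-We\le_Cs\le_C2We$ and $0<\lambda\le1$, then $\sigma(s)\le\Phi_0(s)+d\ln(1/\lambda)+3\lambda W$.*

**Proof:** Put $\chi(\lambda)=\Phi_q(s+\lambda a)$ and $\varsigma=\|a\|_\nu$. If $\varsigma=0$, then $\chi$ is affine. Otherwise, $\chi''$ and $\chi'''$ are the variance and the third central moment of a log-concave variable, so $(\chi'')^{-1/2}$ is $1$-Lipschitz. In both cases, for $\lambda\ge0$,
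$$
\frac{\varsigma^2}{(1+\lambda\varsigma)^2}\le\chi''(\lambda)\le\frac{\varsigma^2}{(1-\lambda\varsigma)^2},
$$
where the upper bound requires $\lambda\varsigma<1$.

Integrating the upper bound twice and using $-\varsigma-\ln(1-\varsigma)\le\varsigma^2$ for $\varsigma\le1/2$ gives the first inequality in (a). The second follows from the first, since convexity yields
$$
\Phi_q(s+a)\ge\Phi_q(s+t)+\langle\tilde z,a-t\rangle\ge\Phi_q(s)+\langle z,t\rangle+\langle\tilde z,a-t\rangle .
$$

Integrating the lower bound with $a=t$ gives $r\ge\|t\|_\nu^2/(1+\|t\|_\nu)$. Hence $\|t\|_\nu\le r+1$, and (b) follows. For $a\in C$ and $t=-\lambda a$, the same inequality and $\langle\tilde z,a\rangle\ge0$ give $\langle z,a\rangle\ge\lambda\varsigma^2/(1+\lambda\varsigma)$. Letting $\lambda\to+\infty$ proves (c).

The density bound implies (d). For (e), choose $z^*\in Z$ with $\langle z^*,s\rangle=\sigma(s)$. The set $(1-\lambda)z^*+\lambda Z$ has $\mu$-measure $\lambda^{d-1}$, and on it $\langle\cdot,s\rangle\ge\sigma(s)-3\lambda W$. □

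## 2. Inertial forward–backward algorithm

This section gives a procedure that halves a bound on $\varphi-\varphi^*$. We work under the normalization
$$
0\le_CF(x)\le_C\tfrac12LR^2e\quad(x\in U),\qquad 0\le\varphi^*\le LR^2, \tag{3}
$$
and with positive parameters $\ell,N$ such that
$$
R^2=2\ell,\qquad L\ge1,\qquad \ell\ge d\ln(6L),\qquad N^2\ge32L. \tag{4}
$$
Section 3 reduces the general case to this one. Let $k$ be the least positive integer with $2^k\ge2^{16}k^2\ell$, so that $k=O(\ln\ell)$, and put
$$
\alpha=\frac1{4k},\qquad\beta=\frac{N}{16\cdot4^k}.
$$

The function $G$ enters through the bounded closed convex set
$$
\mathcal K=\{(x,g)\in U\times Y:\ G(x)\le_Cg,\ \ -LR^2e\le_Cg\le_CLR^2e\}.
$$
By (3), $(x,\varphi(x)e-F(x))\in\mathcal K$ whenever $x\in U$ and $\varphi(x)\le LR^2$. A *state* is a triple $\theta=(x,g,v)\in\mathcal K\times U$, and we put $S(\theta)=F(x)+g$. Every state satisfies
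$$
H(x)\le_CS(\theta),\qquad -LR^2e\le_CS(\theta)\le_C2LR^2e. \tag{5}
$$

For a unit vector $h\in X$, let $\partial_hF(x)=(F(x+\tau h)-F(x))/\tau$ with $\tau=2\beta/L$. This difference quotient costs two calls, and (1) gives
$$
0\le\langle\zeta,\partial_hF(x)-F'(x)h\rangle\le\beta\qquad(\zeta\in Z). \tag{6}
$$

Besides the current state $\theta$, the method keeps a *memory*. It contains earlier states $\theta^0,\dots,\theta^n$, called *anchors*, with first components $a_0,\dots,a_n$, and the derivative $F'(a_0)$. For each $j=1,\dots,n$ it also contains a finite set $\mathcal L_j$ of pairs $(h,c)$. Within each $\mathcal L_j$ the vectors $h$ are orthonormal, and
$$
c=\partial_hF(a_j)-\partial_hF(a_{j-1}).
$$
The memory determines a linear operator $B:X\to Y$ and a convex penalty $q=\sum_{j=1}^nq_j$ by
$$
B=F'(a_0)+\sum_{j=1}^nB_j,\qquad B_j=\sum_{(h,c)\in\mathcal L_j}\langle h,\cdot\rangle c,\qquad q_j(\zeta)=\frac{\alpha}{8L}\sum_{(h,c)\in\mathcal L_j}\big[|\langle\zeta,c\rangle|-\beta\big]_+^2 .
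$$
We shall always have $n\le k$. Hence, for $J\subseteq\{1,\dots,n\}$, the convex combination
$$
\theta_J=(1-\alpha|J|)\,\theta+\frac\alpha2\sum_{j\in J}(\theta^{j-1}+\theta^j)
$$
is again a state. The memory is changed by three operations.

- **Store:** append the current state as a new anchor, with an empty set of pairs.
- **Learn$(h)$:** for every $j$, take the component of $h$ orthogonal to the directions in $\mathcal L_j$. If it is nonzero, normalize it and add the corresponding pair to $\mathcal L_j$.
- **Release:** replace $\theta$ by $\theta_{\{n\}}$, then delete $\theta^n$ and $\mathcal L_n$.

The basic step leaves the memory unchanged. It either updates the state or returns a direction in which $B$ is inaccurate.

**Algorithm 1:** *Given the state $\theta=(x,g,v)$ and the memory, put $s=S(\theta)$, $\nu=\nu_{q,s}$ and $z=\nabla\Phi_q(s)$.*

1. *Inertial step. For $\eta\in[0,1/N]$ let*
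$$
y=\frac{x+\eta v}{1+\eta},\qquad D=F(x)-F(y)-F'(y)(x-y)\in C .
$$
*Take $\eta=1/N$ if this gives $\langle z,D\rangle\le1$. Otherwise find by bisection an $\eta<1/N$ with $1/2\le\langle z,D\rangle\le1$.*

2. *Forward–backward step. Write $E=F'(y)-B$ and*
$$
t(x',g')=(1+\eta)F(y)-F(x)+\eta B(x'-v)+\eta g' .
$$
*Find*
$$
(\tilde x,\tilde g)\in\operatorname*{argmin}_{(x',g')\in\mathcal K}\Big\{\Phi_q\big(s+t(x',g')\big)+\eta\langle E^*z,x'\rangle+\tfrac12\|x'-v\|^2\Big\}.
$$
*Put $t=t(\tilde x,\tilde g)$, $\tilde z=\nabla\Phi_q(s+t)$, $\Delta=\tilde x-v$ and $\omega=\eta E^*(\tilde z-z)$.*

3. *Test. Let $h$ run through the normalizations of the nonzero vectors among $\Delta$ and $\omega$. If $\|\partial_hF(x)-Bh\|_\nu>N/2$ for one of them, reject the step and return this $h$.*

4. *Update. Otherwise accept the step. Put*
$$
\rho=\langle\tilde z-z,t\rangle+\|\Delta\|^2,\qquad\gamma=\frac1{24(1+\rho)},
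$$
*and replace $\theta$ by $\theta^+=(x^+,g^+,v^+)$, where $P_U$ is the projection onto $U$ and*
$$
(x^+,g^+)=\frac{(x,g)+\gamma\eta(\tilde x,\tilde g)}{1+\gamma\eta},\qquad v^+=P_U\big(v+\gamma(\Delta-\omega)\big).
$$

**Remark 1:** The derivative $F'(y)$ is never computed. The quantities $\langle z,D\rangle$, $E^*z$ and $E^*\tilde z$ require only values of $F$ and the two gradients $\nabla(zF)(y)$ and $\nabla(\tilde zF)(y)$. Step 2 minimizes a known continuous convex function over a weakly compact set, so it has a solution and needs no further access to $F$. Apart from the bisection, Algorithm 1 uses $O(1)$ calls.

**Remark 2:** The bisection uses at most $k$ calls. Indeed, let $\psi(\lambda)=(zF)(x+\lambda(v-x))$. For $\lambda=\eta/(1+\eta)$ one has $\langle z,D\rangle=\psi(0)-\psi(\lambda)+\lambda\psi'(\lambda)$. This is a Lipschitz function of $\lambda$, with derivative $\lambda\psi''(\lambda)\in[0,4LR^2/N]$ almost everywhere. By (4), it is therefore $(N\ell/4)$-Lipschitz in $\eta$, and it vanishes at $\eta=0$. An interval on which it passes from below $1/2$ to above $1$ has length greater than $2/(N\ell)$. Thus at most $\log_2\ell\le k$ midpoints are examined.

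**Algorithm 2:** *Given $w\in U$ with $\varphi(w)\le LR^2$, compute $F'(w)$ and set $\theta=\theta^0=(w,\varphi(w)e-F(w),x_0)$ and $n=0$. Run Cycle$(k)$, defined recursively as follows.*

- *Cycle$(1)$: repeat Algorithm 1 until it returns a direction $h$; Store; Learn$(h)$; Release.*
- *Cycle$(j)$, for $j\ge2$: Cycle$(j-1)$; Store; Cycle$(j-1)$; Release.*

*After the initialization, after each accepted step and after each memory operation, evaluate $\varphi$ at the first component of $\theta_{\{1,\dots,n\}}$. Call this point a candidate. Stop when Cycle$(k)$ ends or when the number of calls reaches*
$$
c_0\big(N+k\ell+k^3\ell L/N^2\big), \tag{7}
$$
*where $c_0$ is a sufficiently large universal constant. Return a candidate with the least value of $\varphi$.*

Cycle$(k)$ contains $2^{k-1}$ Learn operations, and $n\le k$ throughout. For the analysis, fix a minimizer $u$ of $\varphi$ on $U$ and define the *energy*
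$$
\mathcal E_q(\theta)=\Phi_q(S(\theta))-\varphi^*+\tfrac12\|v-u\|^2 .
$$
The next three lemmas describe how it changes under an accepted step, under learning and under averaging.

**Lemma 2.1:** *Suppose that Algorithm 1 accepts a step and that $\Phi_q(S(\theta^+))\ge\varphi^*+\ell$. Then*
$$
\mathcal E_q(\theta)-\mathcal E_q(\theta^+)\ge
\begin{cases}\frac1{24}\min\{\ell/N,\,1/2\}&\text{if }\eta=1/N,\\[2pt] \frac1{1536}&\text{if }\eta<1/N.\end{cases}
$$

**Proof:** We first bound the errors caused by using $B$. For a unit vector $h$, (1) gives
$$
\|(F'(y)-F'(x))h\|_\nu^2\le\int_Z2L\langle\zeta,D\rangle\,d\nu(\zeta)=2L\langle z,D\rangle\le N^2/16 .
$$
Together with (6) and the test, this yields $\|Eh\|_\nu\le N/4+\beta+N/2\le N$ for the tested directions. Hence
$$
\|\eta E\Delta\|_\nu\le\|\Delta\|,\qquad\|\eta E\omega\|_\nu\le\|\omega\|. \tag{8}
$$
Put $r=\langle\tilde z-z,t\rangle$ and $\hat t=t+\eta E\Delta$. Lemma 1.1(b) and (8) give
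$$
\|\hat t\|_\nu^2\le2r(r+2)+2\|\Delta\|^2\le4\rho(1+\rho). \tag{9}
$$
If $\omega\ne0$, apply Lemma 1.1(a) to $a=\lambda\eta E\omega/\|\omega\|$ with $0<\lambda\le1/2$. This gives $\|\omega\|\le\rho/\lambda+\lambda$. Take $\lambda=\frac12\sqrt{\rho/(1+\rho)}$, or let $\lambda\to0$ if $\rho=0$. Then $\|\omega\|\le\frac52\sqrt{\rho(1+\rho)}$, and therefore
$$
\tfrac12\|\Delta-\omega\|^2\le\|\Delta\|^2+\|\omega\|^2\le\tfrac{29}4\rho(1+\rho). \tag{10}
$$

Next we estimate $\Phi_q(S(\theta^+))$. With $\hat x=y+\eta\Delta/(1+\eta)$ one has
$$
(1+\gamma\eta)x^+=(1-\gamma)x+\gamma(1+\eta)\hat x .
$$
Convexity, the upper bound in (1) for the pair $(\hat x,y)$, and $L\eta^2\le1/32$ imply
$$
(1+\gamma\eta)S(\theta^+)\le_Cs+\gamma\hat t+\tfrac\gamma{64}\|\Delta\|^2e .
$$
Since $\Phi_q$ is convex and $\Phi_q(0)\le0$, one has $\lambda\Phi_q(a)\le\Phi_q(\lambda a)$ for $\lambda\ge1$. Also, $\gamma\|\hat t\|_\nu\le1/12$ by (9). Thus Lemma 1.1(a) gives
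$$
(1+\gamma\eta)\Phi_q(S(\theta^+))\le\Phi_q(s)+\gamma\langle z,\hat t\rangle+\gamma^2\|\hat t\|_\nu^2+\tfrac\gamma{64}\|\Delta\|^2. \tag{11}
$$

Now put $g^*=\varphi^*e-F(u)$, so that $(u,g^*)\in\mathcal K$. The optimality condition in Step 2 gives
$$
\langle\tilde z,t(u,g^*)-t\rangle+\langle\eta E^*z+\Delta,u-\tilde x\rangle\ge0 .
$$
With $t^*=t(u,g^*)+\eta E(u-v)$, this reads $\langle\Delta-\omega,\tilde x-u\rangle\le\langle\tilde z,t^*-\hat t\rangle$. As $\eta(u-v)=\eta(u-y)+(x-y)$, convexity yields
$$
t^*=\eta\big(F(y)+F'(y)(u-y)+g^*\big)-D\le_C\eta\varphi^*e-D .
$$
Using $v=\tilde x-\Delta$ and $\langle\tilde z-z,\hat t\rangle=r+\langle\omega,\Delta\rangle$, we obtain
$$
\langle z,\hat t\rangle+\langle\Delta-\omega,v-u\rangle\le\eta\varphi^*-\langle\tilde z,D\rangle-\rho. \tag{12}
$$
Finally, since $u\in U$,
$$
\tfrac12\|v^+-u\|^2\le\tfrac12\|v-u\|^2+\gamma\langle\Delta-\omega,v-u\rangle+\tfrac{\gamma^2}2\|\Delta-\omega\|^2 .
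$$
Add this to (11) and use (9), (10) and (12). The error terms sum to at most $(\frac{45}{96}+\frac1{64})\gamma\rho\le\gamma\rho/2$. By the hypothesis on $\theta^+$,
$$
\mathcal E_q(\theta)-\mathcal E_q(\theta^+)\ge\frac{\eta\ell+\rho/2+\langle\tilde z,D\rangle}{24(1+\rho)} .
$$

For $\eta=1/N$ the assertion follows from $\langle\tilde z,D\rangle\ge0$. If $\eta<1/N$, then $\langle z,D\rangle\ge1/2$, and $\|D\|_\nu\le1$ by Lemma 1.1(c). Lemma 1.1(a) with $a=-D/4$ gives $\langle\tilde z,D\rangle\ge1/4-4\rho$. Hence $\langle\tilde z,D\rangle\ge\frac1{16}\langle\tilde z,D\rangle\ge1/64-\rho/4$, and the numerator above is at least $(1+\rho)/64$. □

Write $M_j=F'(a_j)-F'(a_{j-1})$. By (6),
$$
|\langle\zeta,c-M_jh\rangle|\le\beta\qquad\big((h,c)\in\mathcal L_j,\ \zeta\in Z\big). \tag{13}
$$

**Lemma 2.2:** *Every Learn operation in Algorithm 2 lowers the energy by at least*
$$
\frac14\min\Big\{1,\frac{N^2}{8192\,k^2L}\Big\}\ge\frac1{1024\,k^2}.
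$$

**Proof:** Let $h$ be the returned direction, and let $B$, $B_j$ and $\nu$ refer to the memory just before Learn. The preceding Store changed neither $B$ nor $q$. Thus $b=\partial_hF(x)-Bh$ satisfies $\|b\|_\nu>N/2$. Moreover, $a_n=x$, so
$$
F'(x)-B=\sum_{j=1}^n(M_j-B_j).
$$
If a pair $(h_j,c_j)$ is added to $\mathcal L_j$, put $\pi_j(\zeta)=[|\langle\zeta,c_j\rangle|-\beta]_+$. Otherwise put $\pi_j=0$.

Expand $h$ in the orthonormal directions of the updated set $\mathcal L_j$. All coefficients have modulus at most $1$. By (13), each of the at most $2^{k-1}-1$ old directions contributes at most $\beta$ to $|\langle\zeta,(M_j-B_j)h\rangle|$. The new direction satisfies $B_jh_j=0$ and contributes at most $\pi_j(\zeta)+2\beta$. With (6) we get
$$
|\langle\zeta,b\rangle|\le\sum_j\pi_j(\zeta)+\big(k(2^{k-1}+1)+1\big)\beta\le\sum_j\pi_j(\zeta)+\frac N{16}.
$$
By Lemma 1.1(d), $\sum_j\pi_j\ge N/16$ on a set of $\nu$-measure at least $1/2$. The penalty increases by $\frac\alpha{8L}\sum_j\pi_j^2$. On that set, by the Cauchy–Schwarz inequality, this is at least $\iota=N^2/(8192k^2L)$. The state does not change, so the energy changes by at most
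$$
\ln\frac{1+\exp(-\iota)}2\le-\frac14\min\{1,\iota\}.
$$
The last inequality in the statement follows from $N^2\ge32L$. □

**Lemma 2.3:** *Let $J\subseteq\{1,\dots,n\}$ and $q'=q-\sum_{j\in J}q_j$. Then*
$$
\Phi_{q'}(S(\theta_J))\le(1-\alpha|J|)\,\Phi_q(S(\theta))+\frac\alpha2\sum_{j\in J}\big(\Phi_q(S(\theta^{j-1}))+\Phi_q(S(\theta^j))\big).
$$
*The same inequality holds with $\mathcal E_{q'}$ and $\mathcal E_q$ in place of $\Phi_{q'}\circ S$ and $\Phi_q\circ S$.*

**Proof:** By (13) and Bessel's inequality,
$$
q_j(\zeta)\le\frac\alpha{8L}\|M_j^*\zeta\|^2=\frac\alpha{8L}\|\nabla(\zeta F)(a_j)-\nabla(\zeta F)(a_{j-1})\|^2 .
$$
Put $\bar s=(1-\alpha|J|)S(\theta)+\frac\alpha2\sum_{j\in J}(S(\theta^{j-1})+S(\theta^j))$. Convexity and (2), applied to each pair $(a_{j-1},a_j)$ with $j\in J$, give
$$
\langle\zeta,S(\theta_J)\rangle\le\langle\zeta,\bar s\rangle-\sum_{j\in J}q_j(\zeta)\qquad(\zeta\in Z).
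$$
Hence $\Phi_{q'}(S(\theta_J))\le\Phi_q(\bar s)$. Both assertions now follow from the convexity of $\Phi_q$ and of $\|\cdot-u\|^2$. □

**Theorem 2.1:** *Assume (3) and (4), and let $w\in U$ satisfy $\varphi(w)\le\min\{LR^2,\varphi^*+16\ell\}$. Then Algorithm 2 returns a point $w'\in U$ with*
$$
\varphi(w')\le\min\{\varphi(w),\ \varphi^*+8\ell\}.
$$

**Proof:** The first candidate is $w$, so $\varphi(w')\le\varphi(w)$. Consider the run without the limit (7). By a *moment* we mean the end of the initialization, of an accepted step or of a memory operation. The first moment at which $\Phi_q(S(\theta))\le\varphi^*+\ell$ is called *critical*. The moments before it are called *early*; if there is no critical moment, all moments are early.

Give each accepted step and each Learn operation a *credit* equal to the lower bound in Lemma 2.1 or the first lower bound in Lemma 2.2, respectively. The initial energy is at most $16\ell+R^2/2=17\ell$.

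When $\theta^j$ is stored, the penalty is $q_1+\dots+q_j$. These terms can only grow while $\theta^j$ remains an anchor. Consequently,
$$
\mathcal E_q(\theta^j)\ \text{ is at most the energy at the moment when }\theta^j\text{ was stored.} \tag{14}
$$

We claim the following. If a run of Cycle$(j)$ starts with energy $\mathcal E'$, then at each early moment of this run, including its end, the energy is at most
$$
\mathcal E'-(1-\alpha)^jK, \tag{15}
$$
where $K$ is the credit collected since the run started.

We argue by induction on $j$. Before the closing Release, the energy is at most $\mathcal E'-(1-\alpha)^{j-1}K$. For $j=1$ this follows from Lemmas 2.1 and 2.2. For $j>1$ it follows from the induction hypothesis for the two inner runs.

Every run starts immediately after a Store or the initialization, and it leaves the list of anchors as it found it. Thus, just before the closing Release, $\theta^{n-1}$ is the state at which the run started, and $\theta^n$ was stored during the run. By (14), both have energy at most $\mathcal E'$. Lemma 2.3 with $J=\{n\}$ bounds the energy after the Release by
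$$
(1-\alpha)\big(\mathcal E'-(1-\alpha)^{j-1}K\big)+\alpha\mathcal E',
$$
which is (15).

At early moments the energy is positive, and $(1-\alpha)^k\ge3/4$. By (15), the total credit at an early moment is less than $23\ell$. A complete run of Cycle$(k)$ collects at least $2^{k-1}/(1024k^2)\ge32\ell$, so it cannot end at an early moment. Each accepted step earns at least a fixed positive credit. Hence the critical moment is reached.

The credit bound also limits the work up to that moment. By Remarks 1 and 2, there are

- $O(N+\ell)$ accepted steps with $\eta=1/N$, each using $O(1)$ calls;
- $O(\ell)$ accepted steps with $\eta<1/N$, each using $O(k)$ calls;
- $O(\ell+k^2\ell L/N^2)$ Learn operations, each using $O(k)$ calls.

The last cost includes the rejected step before the Learn operation, and the $O(k)$ memory operations and candidate evaluations before Algorithm 1 is called again. The initialization uses $O(d)=O(\ell)$ calls. Thus, for a suitable universal $c_0$, the candidate at the critical moment is evaluated within the limit (7).

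At the critical moment, (14) and (15) give $\Phi_q(S(\theta^j))\le\varphi^*+17\ell$ for all anchors. Let $\bar\theta=\theta_{\{1,\dots,n\}}$, with first component $\bar x$. Lemma 2.3 and $n\alpha\le1/4$ yield
$$
\Phi_0(S(\bar\theta))\le\varphi^*+(1-n\alpha)\ell+17n\alpha\ell\le\varphi^*+5\ell .
$$
Apply (5) and Lemma 1.1(e) with $W=LR^2=2L\ell$ and $\lambda=1/(6L)$. This gives
$$
\varphi(\bar x)\le\sigma(S(\bar\theta))\le\varphi^*+5\ell+d\ln(6L)+\ell\le\varphi^*+7\ell .\qquad\square
$$

## 3. Restarted inertial forward–backward algorithm

We now drop (3) and (4) and return to the standing hypotheses of Section 1.

**Algorithm 3:** *Given $\varepsilon>0$, put $Q=LR^2/\varepsilon$.*

1. *Compute $F(x_0)$ and $F'(x_0)$. Subtract the affine function $F(x_0)+F'(x_0)(\cdot-x_0)$ from $F$ and add it to $G$.*

2. *Find a minimizer $w_1$ of $\sigma\circ G$ on $U$, and subtract $\sigma(G(w_1))e$ from $G$.*

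3. *For $i=1,2,\dots$, as long as $2^i<Q$, obtain $w_{i+1}$ by running Algorithm 2 from $w_i$ with*
$$
\ell=d\ln(48Q),\qquad N_i=16\,(2^iQ)^{1/4}.
$$
*For this run, multiply $F$ and $G$ by $2^{i+4}\ell/(LR^2)$ and the inner product of $X$ by $2\ell/R^2$.*

4. *Return the last point obtained.*

**Theorem 3.1:** *There is a universal constant $c$ such that, under the standing hypotheses and for every $\varepsilon>0$, Algorithm 3 returns a point $x\in U$ with $\varphi(x)\le\varphi^*+\varepsilon$ after at most*
$$
c\Big(\sqrt{LR^2/\varepsilon}+d\ln^4d\Big) \tag{16}
$$
*oracle calls.*

**Proof:** Steps 1 and 2 use $d$ calls, preserve the standing hypotheses and change $\varphi$ only by a constant. A call for the modified or rescaled function can be simulated by one call for the original function.

After these steps, (1) gives $0\le_CF\le_C\frac12LR^2e$ on $U$. Since $\min_U\sigma\circ G=0$, we obtain
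$$
0\le\varphi^*\le\varphi(w_1)\le\tfrac12LR^2 .
$$
Thus (3) holds, and it is preserved by the rescalings. If $Q\le2$, then $w_1$ already has the required accuracy. Assume from now on that $Q>2$.

In the $i$-th run, the squared radius is $2\ell$ and the Lipschitz constant is $L_i=2^{i+3}$. Since $2^i<Q$, one has $6L_i\le48Q$ and $N_i^2\ge32L_i$, so (4) holds. An error of $2^{-i}LR^2$ corresponds to $16\ell$ after rescaling. By induction, Theorem 2.1 shows that the values $\varphi(w_i)$ do not increase and that
$$
\varphi(w_i)\le\varphi^*+2^{-i}LR^2 .
$$
The last index satisfies $2^i\ge Q$, so the output has error at most $\varepsilon$.

By summing geometric series, $\sum_iN_i=O(\sqrt Q)$ and
$$
\sum_i\frac{L_i}{N_i^2}=\frac1{32}\sum_i\sqrt{2^i/Q}=O(1).
$$
By (7), the total number of calls is therefore
$$
O\big(\sqrt Q+k\ell\ln Q+k^3\ell\big)=O\big(\sqrt Q+d\ln^4(dQ)\big).
$$
If $Q\le d^4$, the last term is $O(d\ln^4d)$. Otherwise it is $O(Q^{1/4}\ln^4Q)=O(\sqrt Q)$. □

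We apply this result to the Pascoletti–Serafini scalarization [20] with reference point $H(x_0)$.

**Corollary 3.1:** *In addition to the standing hypotheses, assume that $\Omega_0\subseteq U$.*

*(a) For every $\varepsilon>0$, an $\varepsilon$-solution to $(VP)$ can be found within the number of calls in (16).*

*(b) One can generate a sequence $(x_n)_{n\ge0}$ with $H(x_{n+1})\le_CH(x_n)$ such that, after any number $T\ge12c\,d\ln^4d$ of calls, its latest member is $(144c^2LR^2/T^2)$-weakly efficient. The sequence is bounded, and all its weak cluster points are weakly efficient solutions to $(VP)$.*

**Proof:** (a) Subtract $H(x_0)$ from $G$. Then $\varphi(x_0)=0$ and $\Omega_0=\{\varphi\le0\}\subseteq U$, so $\varphi^*=\inf_X\varphi$. Let $x$ be whichever of $x_0$ and the output of Algorithm 3 has the smaller value of $\varphi$. The one extra call this may need is absorbed into $c$. Then $x\in\Omega_0$. If $H(x)-\varepsilon e-H(x')\in\operatorname{int}C$ for some $x'$, then $\varphi(x')<\varphi(x)-\varepsilon\le\varphi^*$, which is impossible.

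(b) Put $m=d\ln^4d$ and $\varepsilon_n=LR^2/(2^nm)^2$. Obtain $x_n$ by applying (a) with starting point $x_{n-1}$, radius $2R$ and accuracy $\varepsilon_n$. The points $x_1,\dots,x_n$ cost at most $6c\,2^nm$ calls together. If $x_n$ is the latest member after $T\ge12cm$ calls, then $n\ge1$ and $T<12c\,2^nm$. This gives the rate.

The sequence lies in $U$. The sets $\{x:H(x)\le_CH(x_n)\}$ are nested and weakly closed, so a weak cluster point belongs to all of them. It is therefore $\varepsilon_n$-weakly efficient for every $n$, and hence weakly efficient. □

**Remark 3:** For $C=\mathbb R^d_+$ and $e=(1,\dots,1)$, Corollary 3.1 concerns $d$ convex objectives whose smooth parts have $L$-Lipschitz gradients. For the cone of positive semidefinite $p\times p$ matrices with $e$ the identity, $\sigma$ is the largest eigenvalue and $d=p(p+1)/2$.

More generally, let $\Lambda\subseteq\mathbb R^{d-1}$ be any compact convex set with nonempty interior. Taking $Z=\{1\}\times\Lambda$ and $e=(1,0)$ shows that (16) bounds the oracle complexity of
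$$
\min_{x\in U}\ \max_{\lambda\in\Lambda}\ \{f_0(x)+\langle\lambda,f(x)\rangle\},
$$
provided that, for each $\lambda\in\Lambda$, the expression in braces is convex in $x$ with an $L$-Lipschitz gradient. Neither the shape of $\Lambda$ nor the size of $f'$ enters the bound.

## 4. Lower complexity bounds

Both the accelerated term and a term linear in $d$ are necessary for every cone. The proof adapts two known constructions: the smoothed maximum of Guzmán and Nemirovski [21], and the adaptively chosen orthogonal chains used for linear operators in [22] and [13].

**Theorem 4.1:** *Let $X$ be infinite-dimensional, let $Y,C,e$ be as in Section 1, and let $0<\varepsilon\le LR^2/162$. Suppose that a deterministic method finds an $\varepsilon$-solution with at most $T$ calls for every problem that satisfies the standing hypotheses, $G=0$ and $\Omega_0\subseteq U$. Then*
$$
T\ge\max\Big\{\frac d2,\ \frac1{51}\sqrt{\frac{LR^2}\varepsilon}-1\Big\}.
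$$

**Proof:** We may assume that $x_0=0$ and that exactly $T$ calls are made. Put $n=T+1$. Denote the calls by $(x_i,z_i)$, $1\le i\le T$, and the output by $x_n$. When $x_i$ is announced, choose a unit vector $h_i$ orthogonal to $x_1,\dots,x_i$ and $h_1,\dots,h_{i-1}$. With $\xi(x)=(\langle h_j,x\rangle)_{j=1}^n$, we then have
$$
\xi_j(x_i)=0\qquad(j\ge i). \tag{17}
$$
Put $\kappa=36\varepsilon\sqrt n/R$. We use functions of the form
$$
F(x)=P(\xi(x))+\frac{81\varepsilon}{2R^2}\|x\|^2e .
$$
Here $P:\mathbb R^n\to Y$ is such that each $(zP)$, $z\in Z$, is convex with an $(L/2)$-Lipschitz gradient, and
$$
P(0)=0,\qquad P(\xi+\lambda\mathbf 1)=P(\xi)+\kappa\lambda e,\qquad\sigma(P(\xi))\ge\kappa\max_j\xi_j-\varepsilon, \tag{18}
$$
where $\mathbf 1=(1,\dots,1)$. Since $81\varepsilon/R^2\le L/2$, such an $F$ satisfies the standing hypotheses.

Write $r=9\|x\|/R$. From $\max_j\xi_j(x)\ge-\|x\|/\sqrt n$ we get
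$$
\sigma(F(x))\ge\varepsilon(r^2/2-4r-1),
$$
which is positive for $r\ge9$. Hence $\Omega_0\subseteq U$.

Suppose that $x_n\in\Omega_0$. Then (17) and (18) give $r\le2$ at $x_n$. Let $x'=x_n-\frac R{9\sqrt n}\sum_jh_j$. Passing from $x_n$ to $x'$ lowers the first term of $F$ by $4\varepsilon e$ and raises $r$ by at most $1$. Thus
$$
F(x')\le_CF(x_n)-\tfrac32\varepsilon e .
$$
Consequently, $x_n$ is not an $\varepsilon$-solution. It remains to construct $P$, whenever the asserted bound fails, so that each oracle answer is determined by the choices made up to that call.

*Case 1: $n\le\frac1{51}\sqrt{LR^2/\varepsilon}$.* Let $\delta=\varepsilon/(\kappa n)$, let $\Sigma$ be the unit simplex of $\mathbb R^n$, and put
$$
\psi(\xi)=\max_{\pi\in\Sigma}\Big\{\sum_j\pi_j\big(\xi_j-(j-1)\delta\big)-\frac\delta2\|\pi\|^2\Big\},\qquad P(\xi)=\kappa\Big(\psi(\xi)+\frac\delta2\Big)e .
$$
The function $\psi$ is convex, and $\nabla\psi(\xi)$ is the projection of $(\xi_j/\delta-j+1)_j$ onto $\Sigma$. The gradient of $(zP)$ therefore has Lipschitz constant $\kappa/\delta=1296\,\varepsilon n^2/R^2\le L/2$.

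This projection gives weight zero to every entry that is at least $1$ below another entry. In particular, $\psi(0)=-\delta/2$. Also $\psi(\xi)\ge\max_j\xi_j-(n-1)\delta-\delta/2$, so (18) holds. By the same property and (17), $\nabla\psi(\xi(x_i))$ is supported in $\{1,\dots,i\}$. Thus the $i$-th answer depends only on $h_1,\dots,h_i$.

*Case 2: $2T<d$.* Take $z^\circ$ in the relative interior of $Z$ and let $Y_0=\ker z^\circ$. If $y\in Y_0$ and $\sigma(y)\le0$, then $\langle\cdot,y\rangle$ attains its maximum over $Z$ at $z^\circ$. It then vanishes on $Z$, so $y=0$. By compactness, $Y_0$ therefore carries a Euclidean norm $|\cdot|$ such that
$$
\sigma(y)\ge\kappa\sqrt n\,|y|\qquad(y\in Y_0).
$$
When $z_i$ is announced, choose a unit vector $y_i\in Y_0$ that is orthogonal to $y_1,\dots,y_{i-1}$ and annihilated by $z_1,\dots,z_i$. This is possible because $2i-1<d-1$. Put
$$
P(\xi)=\kappa\xi_1e+\sum_{j=1}^{T}(\xi_j-\xi_{j+1})y_j .
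$$
This map is linear, and it satisfies (18) because
$$
\sigma(P(\xi))\ge\kappa\xi_1+\kappa\sum_{j=1}^T|\xi_j-\xi_{j+1}|\ge\kappa\max_j\xi_j .
$$
By (17), $P(\xi(x_i))$ involves only $y_1,\dots,y_{i-1}$. Since $\langle z_i,y_j\rangle=0$ for $j\ge i$, the function $(z_iP)$ involves only these vectors and $\xi_1,\dots,\xi_i$. Again the $i$-th answer is determined by the choices already made. □

**Remark 4:** The finite dimension of $Y$ cannot be dropped from Corollary 3.1. Let $X$ be infinite-dimensional, and let $Y$ be an infinite-dimensional Banach space with a closed convex pointed cone $C$ and $e\in\operatorname{int}C$, as allowed in [1]. For any $T$, Case 2 applies in a subspace of dimension $2T+2$ that contains $e$, ordered by its intersection with $C$. Thus, for $\varepsilon\le LR^2/162$, no deterministic method has a finite worst-case number of calls in terms of $L$, $R$ and $\varepsilon$.

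**Remark 5:** The functions in Case 2 may have large derivatives. Theorem 4.1 is therefore consistent with the bounds in [9–12], which depend on a bound for the derivative and can be smaller than $d$ at low accuracy.

## 5. Conclusions and further research

For every closed convex pointed cone with nonempty interior in dimension $d$, and under the hypothesis $\Omega_0\subseteq U$, an $\varepsilon$-weakly efficient point dominating the starting point can be found with $O(\sqrt{LR^2/\varepsilon}+d\ln^4d)$ values and scalarized gradients. The scalarizations vary along the run, and no subproblem contains the smooth function. For deterministic methods on an infinite-dimensional space and $\varepsilon\le LR^2/162$, this is optimal up to the factor $\ln^4d$ in the second term. If moreover $LR^2/\varepsilon\ge d^2\ln^8d$, it is optimal up to a universal constant and has the same order as the cost of minimizing a single smooth convex function.

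Several questions remain open. We do not know whether the logarithmic factor can be removed, or whether randomized methods can do better. The algorithm uses exact integrals over $Z$ and exact solutions of convex subproblems, and we make no claim about its arithmetic cost; an implementation by log-concave sampling would require an error analysis. Finally, boundedness of $\Omega_0$ is stronger than the $C$-completeness assumed in [1,2], and it would be interesting to know what can be guaranteed with this oracle under the weaker hypothesis.
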